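# Neural Contextual Bandits at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret guarantee of Neural Thompson Sampling holds only while the network acts as a kernel method. We show that deep reward functions far outside this regime can be learned efficiently from bandit feedback. Our algorithm runs in polynomial time and has regret $\tilde O(T^{2/3})$ against adversarial contexts whenever the vector of mean rewards is a stable hierarchy, of any depth. The main example is a residual network with quadratic or bilinear blocks whose contributions to the output are linearly independent. All weights are unknown, and the bound is polynomial in the depth. The algorithm stacks learned Newton steps, so that each layer inherits only the square of the previous layer's error. On the same class, Thompson sampling with any fixed kernel has linear regret for exponentially many rounds. If learning parity with noise is hard, the exponent $2/3$ is optimal for polynomial-time algorithms, and such algorithms must pull arms that they know to be suboptimal.

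## 1 Introduction

In a contextual bandit, an agent repeatedly observes a context, pulls one of $K$ arms, and sees a noisy reward for that arm only. Deep networks are attractive reward models because they build complicated features out of simpler learned ones.

Existing theory does not capture this advantage. NeuralUCB (Zhou et al., 2020) and NeuralTS (Zhang et al., 2021) have regret $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is an effective dimension. Their analyses keep the network close to its linearization, so the reward must have small norm for the neural tangent kernel (NTK). Allen-Zhu and Li (2019) proved that, in supervised learning, a three-layer residual network can outperform every kernel. Zhang et al. (2021) asked whether results of this kind hold for contextual bandits.

There are two obstacles. First, general reductions such as SquareCB (Foster and Rakhlin, 2020) need a regression oracle, and regression on arbitrary networks is cryptographically hard. Some structure is therefore necessary. Second, even if each layer is easy to learn given the previous ones, fitting the layers in turn can multiply the error at every step. The resulting bounds are exponential in the depth. Bandit feedback makes this worse, because the agent never sees the input and the output of a layer together.

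We give what is, to our knowledge, the first polynomial-time bandit algorithm for a class of real-valued networks of polynomial depth with no distributional assumption on the contexts. We make three contributions.

First, we propose EnergyCB, a stack of energy-based layers. Like NeuralTS, it measures uncertainty through parameter gradients. In each round it takes at most one preconditioned gradient step, on one layer.

Second, we prove $\tilde O(T^{2/3})$ regret for every *stable hierarchy*. This means that the reward vector splits into levels, each a simple function of the context and the lower levels, and that the Jacobians between levels are polynomially bounded. The levels are unknown subspaces and need not correspond to arms. The kernel setting is the case of one level.

Third, we prove complementary lower bounds. Thompson sampling with any fixed kernel fails on this class. Under a standard hardness assumption, no efficient algorithm improves the exponent $2/3$, and neither structural condition in our result for residual networks can be removed.

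**Notation:** We write $[k]=\{1,\dots,k\}$, and $\mathbf 1_k$ is the $k$-th standard basis vector. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_U^2=\langle v,Uv\rangle$. Symmetric matrices are treated as vectors under the Frobenius inner product. The notation $\tilde O$ hides logarithmic factors.

## 2 Problem Setting and Proposed Algorithm

In round $t\in[T]$, an adversary who sees the past chooses a context $x_t\in\mathcal X$. The agent pulls $a_t\in[K]$ and observes
$$r_t=h_{a_t}(x_t)+\xi_t .$$
The function $h:\mathcal X\to[-1,1]^K$ is unknown. Given the past, $x_t$ and $a_t$, the noise satisfies $\mathbb E e^{u\xi_t}\le e^{u^2/2}$ for all $u\in\mathbb R$. The context may be a tuple of per-arm vectors, as in Zhang et al. (2021). The regret is
$$R_T=\sum_{t=1}^T\Big(\max_k h_k(x_t)-h_{a_t}(x_t)\Big).$$

The agent has a feature map $\phi(x,y)\in\mathbb R^p$ that is continuously differentiable in $y\in\mathbb R^K$. The second argument is a guess of the reward vector. A typical choice of $\phi$ lists all monomials of degree at most two. Put
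$$z(x,y)=(y;\phi(x,y))\in\mathbb R^{K+p},\qquad \mathcal Y=\{y:\|y\|\le2\sqrt K\}.$$

A *layer* has a symmetric parameter matrix $\Theta$ and receives an input $y^-\in\mathcal Y$. It linearizes the features at this input and forms an energy:
$$Z=\nabla_yz(x,y^-),\qquad \tilde z(y)=z(x,y^-)+Z(y-y^-),\qquad E(y;\Theta)=\tfrac12\,\tilde z(y)^\top\Theta\,\tilde z(y).$$
The associated force is
$$g(y;\Theta)=-\nabla_yE(y;\Theta)=-Z^\top\Theta\,\tilde z(y).\tag{1}$$
The layer outputs an approximate stationary point, that is, a point $y\in\mathcal Y$ with
$$\max_{y'\in\mathcal Y}\ \langle g(y;\Theta),y'-y\rangle\le\epsilon^4.\tag{2}$$
A descent method finds such a point even if $E$ is not convex. At the output $y$, the force is linear in $\Theta$. We denote this linear map by $\Psi$, so that $g(y;\Theta)=\Psi\Theta$.

---

**Algorithm 1: EnergyCB**

**Input:** depth $L$, accuracy $\epsilon$, threshold $\tau$, step size $\eta$, regularization $\lambda$.

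Set $\Theta_l=0$ and $U_l=\lambda I$ for all $l\in[L]$. For $t=1,\dots,T$:

1. Observe $x_t$ and set $y^0=0$.
2. For $l=1,\dots,L$, run the layer with parameter $\Theta_l$ on input $y^{l-1}$. Record its output $y^l$, its map $\Psi_l$, and $\sigma_l^2=\operatorname{tr}(\Psi_lU_l^{-1}\Psi_l^\top)$.
3. If $\sigma_l\le\tau$ for all $l$, pull $a_t\in\arg\max_ky^L_k$.
4. Otherwise *explore*. Let $l$ be the first layer with $\sigma_l>\tau$. Pull a uniformly random arm $a_t$ and set, in this order,
$$\hat e=K(r_t-y^l_{a_t})\mathbf 1_{a_t},\qquad U_l\leftarrow U_l+\Psi_l^\top\Psi_l,\qquad \Theta_l\leftarrow\Theta_l+\eta\,U_l^{-1}\Psi_l^\top\hat e.$$

---

Three features of the algorithm deserve comment.

First, $\sigma_l^2$ is a sum of quadratic forms in parameter gradients, like the posterior variance in NeuralTS. These gradients depend on what the earlier layers have learned, so there is no fixed tangent kernel.

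Second, every layer re-estimates the whole reward vector. It can therefore correct the lower levels while it learns a new one.

Third, exploration is not limited to arms that might be optimal. Section 5 shows that this departure from Thompson sampling is necessary.

## 3 Regret Analysis

We first define the class of rewards.

**Definition 3.1.** The function $h$ is a *hierarchy of depth $L$* if there are a matrix $W\in\mathbb R^{K\times p}$ and orthogonal projections $0=P_0\preceq P_1\preceq\dots\preceq P_L=I$ such that $\Phi(x,y)=W\phi(x,y)$ satisfies
$$h(x)=\Phi(x,h(x)),\qquad P_l\Phi(x,y)=P_l\Phi(x,P_{l-1}y)\tag{3}$$
for all $x\in\mathcal X$, $y\in\mathbb R^K$ and $l\in[L]$.

Thus $P_lh$ is computed from $x$ and $P_{l-1}h$. The agent knows neither $W$ nor the projections. With quadratic features, $h$ can have degree $2^L$ in $x$. Repeated projections can be deleted and copies of $I$ appended, so the agent may always use $L=K$.

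**Assumption 3.2.** The function $h$ is a hierarchy of depth $L$. Put $\bar W=(I,-W)$. There is a known $\Gamma\ge\max\{25,K,L\}$ such that $\|\bar W\|_F\le\Gamma$ and, for every $x\in\mathcal X$:

1. On $\mathcal Y$, we have $\|z\|\le\Gamma$ and $\|\nabla_yz\|\le\Gamma$, and $\nabla_yz$ is $\Gamma$-Lipschitz in $y$.
2. (Stability.) $\big\|(I-\nabla_y\Phi(x,h(x)))^{-1}\big\|\le\Gamma$.

The blocks of this inverse are the Jacobians of later levels with respect to earlier ones, along the true computation. Bounds on such Jacobians are used in generalization theory (Arora et al., 2018; Wei and Ma, 2019). They allow the product of the layers' Lipschitz constants to be exponentially large.

**Definition 3.3.** An *effective dimension* is a known number $\tilde d\ge2$ such that
$$\log\det\Big(I+\sum_{i=1}^T\Psi_{(i)}^\top\Psi_{(i)}\Big)\le\tilde d$$
for any $T$ maps $\Psi_{(i)}$ of the form (1), with $x\in\mathcal X$ and $y^-,y\in\mathcal Y$.

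By (4) below, one can always take $\tilde d=(K+p)^2\log(1+T\Gamma^6)$. Our main result is the following.

**Theorem 3.4.** *Suppose Assumption 3.2 holds. Let $\delta\in(0,1)$, $\iota=\log((L+2T)/\delta)$ and $0<\epsilon\le\epsilon_0:=\Gamma^{-10}\tilde d^{-1/2}$. Run Algorithm 1 with*
$$\eta=\Gamma^6,\qquad\lambda=\Gamma^{12}\iota\tilde d,\qquad\tau=\frac{\epsilon}{\Gamma^{12}(\iota\tilde d)^{1/2}}.$$
*With probability at least $1-\delta$, all of the following hold.*

1. *There are at most $2\Gamma^{25}\iota\tilde d^2/\epsilon^2$ exploration rounds.*
2. *In every other round, $\|y^L-h(x_t)\|\le\epsilon$.*
3. *Each round takes $L$ evaluations of $\phi$ and its Jacobian, and $\mathrm{poly}(p,\Gamma,1/\epsilon)$ arithmetic operations.*

*In particular, the choice $\epsilon=\min\{\epsilon_0,(\Gamma^{25}\iota\tilde d^2/T)^{1/3}\}$ gives*
$$R_T\le6\,(\Gamma^{25}\iota\tilde d^2)^{1/3}\,T^{2/3}+4\Gamma^{45}\iota\tilde d^3 .$$

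We have not optimized the powers of $\Gamma$. The main application is to residual networks, in which no hidden unit is observed directly.

**Corollary 3.5.** *Fix a degree $q\ge1$ and let $\mathcal X\subseteq[-1,1]^d$. Suppose that $h:\mathcal X\to[-1,1]^K$ is computed by*
$$u_l=u_{l-1}+V_l\,f_l(x,u_{l-1})\quad(l\in[L]),\qquad h(x)=Au_L,$$
*where $u_0$ is affine in $x$ and each $f_l$ is a polynomial map of degree at most $q$. Let $B\ge2$ bound the depth, all dimensions, and the magnitudes of all weights and coefficients. Assume:*

- *(Rank.) The matrix $M=A(V_1,\dots,V_L)$ has full column rank and least singular value at least $1/B$.*
- *(Stability.) $\|\partial u_l/\partial u_j\|\le B$ for all $j\le l$ at every context.*

*Then Algorithm 1, given only $d,K,q,B,T$ and $\delta$, with probability at least $1-\delta$ runs in polynomial time and has regret at most $\mathrm{poly}(B,\log(T/\delta))\,T^{2/3}$.*

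**Remark 3.6.** Blocks with quadratic activations or bilinear gates have $q=2$. The rank condition holds for generic $A$ and $V_l$ when $K$ and the width of the residual stream are at least the total output dimension of the blocks. Similar conditions have been used to learn two-layer networks under distributional assumptions (Ge et al., 2019; Bakshi et al., 2019).

**Remark 3.7.** The class contains every Boolean circuit of fan-in two, with its gate values mixed by an unknown well-conditioned matrix $A$. To see this, give each gate its own coordinate of the residual stream. Let its block apply $\rho(u)=(3u-u^3)/2$ to the two inputs, followed by the multilinear extension of the gate on $\{\pm1\}^2$. Then $q=6$. Since $\rho(\pm1)=\pm1$ and $\rho'(\pm1)=0$, the circuit is computed exactly and $\partial u_l/\partial u_j=I$.

**Remark 3.8.** Other activations are covered when the mean rewards are the pre-activations. Suppose that
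$$h_k(x)=\langle w_k,x\rangle+\sum_{j\prec k}w_{kj}\,\varrho(h_j(x))$$
for an unknown order $\prec$. This is a hierarchy with $\phi(x,y)=(x;\varrho(y))$, so the theorem applies to stable networks with tanh, softplus or GELU units. It also applies to ReLU if the pre-activations stay at distance $\gamma$ from zero, because ReLU can then be smoothed on $[-\gamma,\gamma]$ without changing $h$. The cost is polynomial in $1/\gamma$.

**Remark 3.9.** If the best arm always leads by at least $\Delta$, take $\epsilon=\min\{\epsilon_0,\Delta/3\}$. Only exploration rounds then incur regret, and for finite $p$ their number is polylogarithmic in $T$.

## 4 Proof of the Main Theorem

This section derives Theorem 3.4 from five lemmas, which are proved in Appendix A. The assumptions and parameters of the theorem are in force throughout.

We compare layer $l$ with the parameter
$$\Theta_l^*=\bar W^\top P_l\bar W .$$
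Before linearization, its energy is $\frac12\|P_l(y-\Phi(x,y))\|^2$. This is the total violation of the equations that define the first $l$ levels.

Fix a round and a layer $l$. Write $h=h(x_t)$ and
$$e=h-y^l,\qquad g=\Psi_l\Theta_l,\qquad g^*=\Psi_l\Theta_l^*,\qquad v=g^*-g,$$
all evaluated before any update in that round. Since $1+4\sqrt K\le\Gamma$, we have
$$\|e\|\le3\sqrt K,\qquad\sup_{y\in\mathcal Y}\|\tilde z(y)\|\le\Gamma^2,\qquad\|\Psi_l\|\le\Gamma^3,\qquad\|\Theta_l^*\|_F\le\Gamma^2.\tag{4}$$

We call $y^l$ *accurate* if $\|P_l(y^l-h)\|\le\epsilon$. Its other components may be arbitrary, and $y^0$ is always accurate. We call layer $l$ *valid* if
$$\|\Theta_l-\Theta_l^*\|_{U_l}^2\le4\Lambda,\qquad\text{where }\Lambda=\lambda\Gamma^4=\Gamma^{16}\iota\tilde d .$$
A valid layer has $\|\Theta_l\|_F\le3\Gamma^2$, because $U_l\succeq\lambda I$.

The first lemma is the central step. It shows that the true force points toward $h$, and that an input error of size $\epsilon$ enters the output error only through $\epsilon^2$.

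**Lemma 4.1.** *If $y^{l-1}$ is accurate, then*
$$\langle v,e\rangle\ge\frac{\|g^*\|^2}{2\Gamma^4}+\|g\|-\Gamma^4\epsilon^4,\tag{5}$$
$$\|P_le\|\le4\Gamma^2\|g^*\|+\Gamma^3\epsilon^2.\tag{6}$$

The left side of (5) is linear in the unknown vector $h$. This is why one noisy coordinate per round is enough. The next lemma shows that accuracy passes through a confident layer without loss.

**Lemma 4.2.** *If $y^{l-1}$ is accurate, layer $l$ is valid, and $\sigma_l\le\tau$, then $y^l$ is accurate.*

A layer can be uncertain only a limited number of times.

**Lemma 4.3.** *Each layer is updated at most $N=2\Gamma^{24}\iota\tilde d^2/\epsilon^2$ times.*

To control the noise, let $\mathcal E$ be the event that $\xi_t^2\le2\iota$ for all $t$ and that, for every layer $l$ and every $t$,
$$\sum\Big(-2\eta\langle v,\hat e-e\rangle-\|v\|^2\Big)\le2\Gamma^{16}\iota,\tag{7}$$
where the sum runs over the updates of layer $l$ up to round $t$.

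**Lemma 4.4.** $\Pr(\mathcal E)\ge1-\delta$.

The last lemma shows that updates made on accurate inputs preserve validity.

**Lemma 4.5.** *Suppose $\mathcal E$ holds. Suppose also that at each of its updates up to round $t$, layer $l$ was valid and had an accurate input. Then it is valid after round $t$.*

**Proof of Theorem 3.4.** We work on $\mathcal E$ and show by induction that every layer is valid at the start of every round, and that all earlier updates had accurate inputs. Initially, $\|\Theta_l^*\|_{U_l}^2\le\Lambda$ by (4).

Suppose the claim holds at the start of round $t$. Starting from $y^0$, apply Lemma 4.2 to successive layers for as long as $\sigma_l\le\tau$. If the algorithm explores, the updated layer therefore has an accurate input, and it remains valid by Lemma 4.5. Otherwise no parameter changes and $y^L$ is accurate. This completes the induction. It also proves part 2, since $P_L=I$.

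Part 1 follows from Lemma 4.3 and $L\le\Gamma$.

For part 3, only the computation of a point satisfying (2) needs an argument. In a valid layer, $\|\nabla_y^2E\|\le3\Gamma^4$ and $|E|\le\frac32\Gamma^6$ on $\mathcal Y$, and $\mathcal Y$ has diameter at most $\Gamma$. If $y$ violates (2), let $y'$ attain the maximum there and move to $y+\alpha(y'-y)$, with $\alpha=\epsilon^4/(3\Gamma^6)$. The energy falls by at least
$$\alpha\epsilon^4-\tfrac32\alpha^2\Gamma^6=\frac{\epsilon^8}{6\Gamma^6}.$$
Hence at most $18\Gamma^{12}\epsilon^{-8}$ steps are needed.

Finally, an exploration round has regret at most $2$, and any other round has regret at most $2\epsilon$. Thus
$$R_T\le\frac{4\Gamma^{25}\iota\tilde d^2}{\epsilon^2}+2\epsilon T.$$
Substituting the stated value of $\epsilon$ completes the proof. ∎

## 5 Lower Bounds

All our lower bounds come from one family of instances. Their proofs are in Appendix C.

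Let $\mathcal X=\{\pm1\}^d$ with $d\ge2$, and let $K=d+1$. For a secret $s\in\{0,1\}^d$, put $\chi_l(x)=\prod_{i\le l}x_i^{s_i}$. For $0<\Delta\le1/8$, the rewards take values in $\{\pm1\}$ and have means
$$h_l=-\tfrac12+\Delta\chi_l\quad(l<d),\qquad h_d=\Delta\chi_d,\qquad h_{d+1}=-\Delta\chi_d.\tag{8}$$
We call the arms $l<d$ *auxiliary*. Pulling one costs at least $1/2$, whatever the secret. Every suboptimal pull costs at least $2\Delta$.

The numbers $b_l=\Delta\chi_l$ satisfy $b_l=(1-s_l+s_lx_l)\,b_{l-1}$ with $b_0=\Delta$. Storing each $b_l$ in its own coordinate, and using one constant coordinate for the offset, gives a residual network with $q=2$. All entries of its Jacobians lie in $\{0,\pm1\}$, and $M$ contains the identity matrix. So Corollary 3.5 applies with $B=O(d)$, uniformly in $\Delta$.

The first bound is unconditional.

**Theorem 5.1.** *Let $\psi$ map $\mathcal X\times[K]$ into the unit ball of a Hilbert space, and let $\nu>0$. Consider an algorithm that draws independent Gaussian scores with means $\mu_t(x_t,k)$ and standard deviations at least $\nu$, and pulls the arm with the largest score. Suppose that the function $\mu_t$ is determined by the past and that*
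$$\sup_{x,k}|\mu_t(x,k)-\langle\theta_t,\psi(x,k)\rangle|\le\nu/4\quad\text{for some }\theta_t\text{ with }\|\theta_t\|\le2^{d/2}\nu/4.$$
*Then, for $\Delta=1/8$, some secret and some adaptive choice of contexts give $\mathbb ER_T\ge T/20$.*

For a normalized kernel with ridge parameter $\lambda'$, the ridge estimate has norm at most $\sqrt{T/\lambda'}$ and the posterior variance is at least $\lambda'/(\lambda'+T)$. The theorem therefore applies for $2^{\Omega(d)}$ rounds to every such kernel, as long as the tuning parameters and their inverses are polynomial in $d$ and $T$. It applies to NeuralTS whenever the network stays this close to its linearization. Algorithm 1 has regret $\tilde O(\mathrm{poly}(d)\,T^{2/3})$ on the same instances.

The remaining bounds use the hardness of learning parity with noise (Blum et al., 1993).

**Assumption 5.2 (LPN).** Let $s$ be uniform. Consider polynomially many independent pairs $(x,\beta)$, where $x$ is uniform on $\{\pm1\}^d$, $\beta\in\{\pm1\}$, and $\mathbb E[\beta\mid x]=\chi_d(x)/2$. Every polynomial-time test has advantage $o(1)$, as $d\to\infty$, in distinguishing them from uniformly random pairs.

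**Theorem 5.3.** *Suppose Assumption 5.2 holds. Let the contexts be independent and uniform, and consider algorithms that run in time $\mathrm{poly}(d,T)$.*

1. *For any constants $c,\alpha>0$, no algorithm has $\mathbb ER_T\le d^cT^{2/3-\alpha}$ on all instances (8), even if it is told $\Delta$ and $T$.*
2. *Let $\Delta=1/8$ and let $T$ be polynomial in $d$. An algorithm that never pulls an auxiliary arm has $\mathbb ER_T\ge(1/8-o(1))T$ for some secret.*
3. *If either the rank condition or the stability condition is removed from Corollary 3.5, the bound in part 2 holds for every algorithm, on some network with $q=2$ and $B=O(d)$.*

**Remark 5.4.** For fixed $\Delta$, the family has $2^d$ members. SquareCB with exponential weights therefore achieves regret $\tilde O(d\sqrt T)$ in exponential time (Foster and Rakhlin, 2020). So the exponent $2/3$ is a computational limit. Part 2 applies to any method that plays the best arm of some member of the family. This includes exact and approximate posterior sampling on the family, as well as optimism over it.

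## 6 Related Work

**Neural bandits.** Deb et al. (2024) train wide networks by online gradient descent, and observe that the bounds for NeuralUCB and NeuralTS can be linear in $T$. Feel-Good Thompson Sampling (Zhang, 2022) handles general classes, given a posterior sampling oracle. Guarantees outside the kernel regime have mostly concerned shallow models. Examples are low-rank polynomials (Huang et al., 2021), one-hidden-layer ReLU networks (Xu et al., 2024) and single-index models (Dey et al., 2026). Sussex et al. (2023) study compositions of kernel functions on a known graph with all nodes observed. Their bound is exponential in the depth.

**Hierarchical learning.** Allen-Zhu and Li (2023) learn quadratic networks of slowly growing depth under distributional assumptions. They identify the correction of lower levels by higher ones as the key mechanism. Daniely (2026) reaches polynomial depth for Boolean label hierarchies, using independent examples with all labels observed. These classes are incomparable with ours. Rivest and Sloan (1988) used abstention to keep errors from propagating through a Boolean hierarchy. Real-valued errors cannot be rounded away, and Lemma 4.1 supplies the replacement.

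**Techniques.** Several ingredients come from earlier work.

- The energy is that of predictive coding (Whittington and Bogacz, 2017).
- Newton's method on the layer equations has been used to evaluate *known* sequential models (Lim et al., 2024). Gonzalez et al. (2025) relate its conditioning to stability.
- Choosing a prediction at which the current test function vanishes, as in (2), is the idea of defensive forecasting (Vovk et al., 2005).
- Lemma 4.5 adapts the analysis of the online Newton step (Hazan et al., 2007), which was used for confidence sets by Jun et al. (2017).
- Exploring only when uncertain follows Li et al. (2008).
- The lower bounds combine prefix parities (Wies et al., 2023), the orthogonality argument against linear methods (Daniely and Malach, 2020), and the costly revealing actions of partial monitoring (Cesa-Bianchi et al., 2006).

## 7 Conclusions

Contextual bandits can benefit from depth in a way that no fixed kernel reproduces. Stable hierarchies of any depth can be learned in polynomial time from one noisy reward per round, with adversarial contexts. Under LPN, the best regret exponent for an efficient algorithm is exactly $2/3$.

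Several questions remain. Our polynomial factors are too large for practical use, and the algorithm trains a purpose-built network without backpropagation. It would be interesting to know whether standard training has a similar guarantee. In addition, Corollary 3.5 requires blocks of bounded degree. Some restriction on the activation is necessary, since a parity is a single cosine unit. The case of ReLU units behind an unknown output layer is open.

## References

- Z. Allen-Zhu and Y. Li. What can ResNet learn efficiently, going beyond kernels? *NeurIPS*, 2019.
- Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. *COLT*, 2023.
- S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- A. Bakshi, R. Jayaram and D. Woodruff. Learning two layer rectified neural networks in polynomial time. *COLT*, 2019.
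- A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.
- A. Daniely. Deep networks learn deep hierarchical models. Preprint, 2026.
- A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.
- R. Deb, Y. Ban, S. Zuo, J. He and A. Banerjee. Contextual bandits with online neural regression. *ICLR*, 2024.
- D. Dey, S. Bhore and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- R. Ge, R. Kuditipudi, Z. Li and X. Wang. Learning two-layer neural networks with symmetric inputs. *ICLR*, 2019.
- X. Gonzalez et al. Predictability enables parallelization of nonlinear state space models. Preprint, 2025.
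- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- K.-S. Jun, A. Bhargava, R. Nowak and R. Willett. Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*, 2017.
- L. Li, M. Littman and T. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.
- Y. H. Lim, Q. Zhu, J. Selfridge and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- S. Sussex, A. Makarova and A. Krause. Model-based causal Bayesian optimization. *ICLR*, 2023.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- C. Wei and T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. *NeurIPS*, 2019.
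- J. Whittington and R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation*, 2017.
- N. Wies, Y. Levine and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.
- K. Xu, H. Bastani, S. Goel and O. Bastani. Stochastic bandits with ReLU neural networks. *ICML*, 2024.
- T. Zhang. Feel-Good Thompson Sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.
- W. Zhang, D. Zhou, L. Li and Q. Gu. Neural Thompson Sampling. *ICLR*, 2021.
- D. Zhou, L. Li and Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.

## A Proof of Lemmas in Section 4

### A.1 Proof of Lemma 4.1

We suppress the argument $x_t$ and write $y^-=y^{l-1}$. Define
$$G=P_l\bar WZ=P_l\big(I-\nabla\Phi(y^-)\big),\qquad\zeta=P_l\bar W\tilde z(h).$$
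Then $\|G\|\le\Gamma^2$. Since $h=\Phi(h)$,
$$\zeta=P_l\big(\Phi(h)-\Phi(y^-)-\nabla\Phi(y^-)(h-y^-)\big).$$

*Step 1: the linearization error is quadratic.* The input $y^-$ may be far from $h$ outside the range of $P_{l-1}$. To remove those components, put
$$\bar y=h+P_{l-1}(y^--h).$$
Then $\|\bar y-h\|\le\epsilon$, so $\bar y\in\mathcal Y$. Also $P_{l-1}\bar y=P_{l-1}y^-$. The second identity in (3) and its derivative give
$$P_l\Phi(y^-)=P_l\Phi(\bar y),\qquad P_l\nabla\Phi(y^-)=P_l\nabla\Phi(\bar y)=P_l\nabla\Phi(\bar y)P_{l-1}.$$
We may therefore replace $y^-$ by $\bar y$ in the formulas for $G$ and $\zeta$. The Jacobian $\nabla\Phi$ is $\Gamma^2$-Lipschitz on $\mathcal Y$, so Taylor's theorem gives
$$\|\zeta\|\le\Gamma^2\epsilon^2/2.\tag{9}$$

*Step 2: $G$ is well conditioned on the range of $P_l$.* Let $J=\nabla\Phi(h)$ and $G_0=P_l(I-J)$. By (3), we have $G=P_lGP_l$ and $G_0=P_lG_0P_l$. For $u$ in the range of $P_l$,
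$$G_0\,P_l(I-J)^{-1}u=G_0(I-J)^{-1}u=u.$$
By stability, $G_0$ is invertible on this range with inverse of norm at most $\Gamma$. Moreover, $\|G-G_0\|\le\Gamma^2\epsilon\le1/(2\Gamma)$. Hence, for every $u$ in the range of $P_l$,
$$\|u\|\le2\Gamma\|Gu\|,\qquad\|u\|\le2\Gamma\|G^\top u\|.\tag{10}$$

*Step 3: the true force.* Put $w=Ge-\zeta$, which lies in the range of $P_l$. Since $\tilde z$ is affine, $P_l\bar W\tilde z(y^l)=\zeta-Ge=-w$. By (1), $g^*=G^\top w$. Therefore
$$\langle g^*,e\rangle=\langle w,w+\zeta\rangle\ge\tfrac12\|w\|^2-\tfrac12\|\zeta\|^2\ge\frac{\|g^*\|^2}{2\Gamma^4}-\frac{\Gamma^4\epsilon^4}{8}.\tag{11}$$
By (9) and (10),
$$\|P_le\|\le2\Gamma\|Ge\|\le2\Gamma(\|w\|+\|\zeta\|)\le4\Gamma^2\|g^*\|+\Gamma^3\epsilon^2,$$
which is (6).

*Step 4: the learned force.* The unit ball around $h$ lies in $\mathcal Y$. Maximizing over this ball in (2) gives $\langle g,e\rangle+\|g\|\le\epsilon^4$. Combining this with (11) proves (5). ∎

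### A.2 Proof of Lemma 4.2

Validity and $\sigma_l\le\tau$ give
$$\|v\|\le\|\Psi_lU_l^{-1/2}\|\;\|\Theta_l^*-\Theta_l\|_{U_l}\le2\tau\sqrt\Lambda=2\epsilon\Gamma^{-4}.$$
By (5), $\|g\|\le\|v\|\|e\|+\Gamma^4\epsilon^4$. Hence
$$\|g^*\|\le\|v\|+\|g\|\le(1+3\sqrt K)\|v\|+\Gamma^4\epsilon^4\le2\epsilon\Gamma^{-3}+\Gamma^4\epsilon^4.$$
Now (6) yields
$$\|P_le\|\le8\epsilon/\Gamma+4\Gamma^6\epsilon^4+\Gamma^3\epsilon^2\le\epsilon,$$
because $\Gamma\ge25$ and $\epsilon\le\Gamma^{-10}$. ∎

### A.3 Proof of Lemma 4.3

At an update of layer $l$, let $S=\Psi_lU_l^{-1}\Psi_l^\top$, computed before the update. The determinant of $U_l$ is multiplied by $\det(I+S)$. Since $\lambda\ge1$, Definition 3.3 gives
$$\sum_{\text{updates of layer }l}\log\det(I+S)\le\tilde d.\tag{12}$$
Each term is at least $\log(1+\operatorname{tr}S)\ge\log(1+\tau^2)\ge\tau^2/2$. So there are at most $2\tilde d/\tau^2=N$ updates. ∎

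### A.4 Proof of Lemma 4.4

Condition on the history just before the arm $a$ is drawn in an update of layer $l$. The vectors $v$ and $e$ are then fixed, and
$$\langle v,\hat e-e\rangle=\big(Kv_ae_a-\langle v,e\rangle\big)+Kv_a\xi_t.$$
The first term is centered, and $|Kv_ae_a|\le3K^{3/2}\|v\|$. By Hoeffding's lemma and the noise assumption, the sum is sub-Gaussian with variance proxy
$$(9K^3+K^2)\|v\|^2\le\Gamma^4\|v\|^2.$$
With $\alpha=1/(2\eta^2\Gamma^4)=1/(2\Gamma^{16})$, it follows that
$$\mathbb E\exp\Big(\alpha\big(-2\eta\langle v,\hat e-e\rangle-\|v\|^2\big)\Big)\le1.$$
The product of these exponentials over the updates of layer $l$ is a nonnegative supermartingale. By Ville's inequality, the probability that (7) ever fails for this layer is at most $e^{-\iota}$.

Also $\Pr(\xi_t^2>2\iota)\le2e^{-\iota}$ for each $t$. The total failure probability is at most $(L+2T)e^{-\iota}=\delta$. ∎

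### A.5 Proof of Lemma 4.5

Consider one of the updates in question. Validity and (4) give $\|g\|\le3\Gamma^5$. Thus (5) implies
$$\langle v,e\rangle\ge\frac{\|g^*\|^2+\|g\|^2}{3\Gamma^5}-\Gamma^4\epsilon^4\ge\frac{\|v\|^2}{\eta}-\Gamma^4\epsilon^4.\tag{13}$$

Let $\mathcal V=\|\Theta_l-\Theta_l^*\|_{U_l}^2$, and let primes denote values after the update. Expanding the square gives
$$\mathcal V'=\mathcal V+\|v\|^2-2\eta\langle v,\hat e\rangle+\eta^2\,\hat e^\top\Psi_l(U_l')^{-1}\Psi_l^\top\hat e.$$
With $S$ as in Appendix A.3, we have $\Psi_l(U_l')^{-1}\Psi_l^\top=S(I+S)^{-1}$. Its norm is at most $\log\det(I+S)$, since $u/(1+u)\le\log(1+u)$ for $u\ge0$. On $\mathcal E$,
$$\|\hat e\|^2\le K^2(18K+4\iota)\le\Gamma^4\iota.$$
Using (13), we obtain
$$\mathcal V'-\mathcal V\le2\Gamma^{10}\epsilon^4+\big(-2\eta\langle v,\hat e-e\rangle-\|v\|^2\big)+\Gamma^{16}\iota\log\det(I+S).$$

Sum over the updates and apply (7), (12) and Lemma 4.3. The initial value of $\mathcal V$ is at most $\Lambda$, so after round $t$,
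$$\mathcal V\le\Lambda+2\Gamma^{10}\epsilon^4N+2\Gamma^{16}\iota+\Lambda.$$
The third term is at most $\Lambda$ because $\tilde d\ge2$. Since $\epsilon\le\epsilon_0$, the second term satisfies
$$2\Gamma^{10}\epsilon^4N=4\Gamma^{34}\iota\tilde d^2\epsilon^2\le4\Gamma^{14}\iota\tilde d\le\Lambda.$$
Hence $\mathcal V\le4\Lambda$. ∎

## B Proof of Corollary 3.5

Let $b=(b_1;\dots;b_L)$, where $b_l=f_l(x,u_{l-1})$, and let $c(x)=Au_0(x)$. Then $h=c+Mb$. Define a map $Q$ blockwise by
$$Q_l(x,b')=f_l\Big(x,\;u_0(x)+\sum_{j<l}V_jb_j'\Big),$$
so that $b=Q(x,b)$. Let $M^+$ be the pseudoinverse of $M$, so that $M^+M=I$. Set
$$\Phi(x,y)=c(x)+M\,Q\big(x,M^+(y-c(x))\big).$$
This is a polynomial map of degree at most $q$, and $\Phi(x,h(x))=h(x)$. Its coefficients are bounded by $\mathrm{poly}(B)$. Let $\phi$ list the monomials of degree at most $q$ in $(x,y)$. Then $p$, $\|\bar W\|_F$ and the bounds in Assumption 3.2(1) are all $\mathrm{poly}(B)$.

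*The levels.* For $l<L$, let $P_l$ project onto the span of the rows of $M^+$ that belong to blocks $1,\dots,l$, and let $P_L=I$. For $l<L$, the vector $P_l\Phi$ is determined by the first $l$ blocks of $M^+\Phi=M^+c+Q$. These depend on $y$ only through the first $l-1$ blocks of $M^+y$, which do not change when $y$ is replaced by $P_{l-1}y$. For the same reason, all of $\Phi$ is unchanged when $y$ is replaced by $P_{L-1}y$. This proves (3).

*Stability.* Let $H=\nabla_bQ(x,b)$, which is strictly block lower triangular. At $y=h(x)$ we have $\nabla_y\Phi=MHM^+$, and so
$$(I-\nabla_y\Phi)^{-1}=I+M\Big(\sum_{i\ge1}H^i\Big)M^+.$$
By the chain rule, for $j<l$ the $(l,j)$ block of $\sum_{i\ge1}H^i$ is the total derivative of $b_l$ with respect to $b_j$, namely
$$\nabla_uf_l(x,u_{l-1})\;\frac{\partial u_{l-1}}{\partial u_j}\;V_j.$$
The vector $b=M^+(h-c)$ has norm $\mathrm{poly}(B)$. Hence so do every $u_l$ and every $\nabla_uf_l(x,u_{l-1})$. Together with the stability condition, this proves Assumption 3.2(2) with $\Gamma=\mathrm{poly}(B)$.

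The corollary follows from Theorem 3.4, run with $K$ layers and $\tilde d=(K+p)^2\log(1+T\Gamma^6)$. ∎

## C Proof of the Results in Section 5

### C.1 Proof of Theorem 5.1

Let $\omega(x)=\psi(x,d)-\psi(x,d+1)$, with $x$ uniform. As $s$ varies, the functions $\chi_d$ form an orthonormal basis. Parseval's identity gives
$$\sum_s\big\|\mathbb E_x[\chi_d(x)\,\omega(x)]\big\|^2=\mathbb E_x\|\omega(x)\|^2\le4.$$
Fix a secret for which the norm on the left is at most $2^{1-d/2}$. In every round,
$$\mathbb E_x\big[\chi_d(x)\big(\mu_t(x,d)-\mu_t(x,d+1)\big)\big]\le2^{1-d/2}\|\theta_t\|+\nu/2\le\nu.$$

The adversary chooses a context $x_t$ at which the expression inside the expectation is at most $\nu$. At this context, the mean score of the optimal arm exceeds that of the other non-auxiliary arm by at most $\nu$. The difference of the two scores has standard deviation at least $\sqrt2\,\nu$. So the optimal arm loses with probability at least
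$$\Pr\big(\mathcal N(0,1)>1/\sqrt2\big)>1/5.$$
Each loss costs at least $2\Delta=1/4$. ∎

### C.2 Proof of Theorem 5.3

Call an environment *simulable* if its rewards lie in $\{\pm1\}$ and have means $c_k+\Delta_k\chi_d(x)$, for known numbers with $|c_k|+2|\Delta_k|\le1$.

**Claim.** Suppose a simulable environment contains the arms $d$ and $d+1$ of (8), and one of these two is always optimal. Let $s$ be uniform and $T$ polynomial in $d$. Then the expected fraction $\pi$ of optimal pulls of a polynomial-time algorithm is at most $1/2+o(1)$.

To prove the claim, take $T$ pairs $(x_t,\beta_t)$. Present the context $x_t$, and answer a pull of arm $k$ with a random sign of mean $c_k+2\Delta_k\beta_t$. Set $G_t=1$ if the algorithm pulls arm $d$, $G_t=-1$ if it pulls arm $d+1$, and $G_t=0$ otherwise. Accept with probability
$$\frac12+\frac1{2T}\sum_{t=1}^TG_t\beta_t.$$
For uniform pairs, the acceptance probability is $1/2$, because $G_t$ is chosen before $\beta_t$ is used. For LPN pairs the simulation is exact, and the acceptance probability is
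$$\frac12+\frac1{4T}\sum_{t=1}^T\mathbb E[G_t\chi_d(x_t)]\ge\frac12+\frac{2\pi-1}4.$$
Assumption 5.2 now gives the claim.

*Part 1.* Suppose the stated regret bound holds. Take an integer $j$ with $3j\alpha>c$, and set $T=d^{3j}$ and $\Delta=d^{-j}$. Uniformly in $s$, the regret is
$$o(T^{2/3})=o(\Delta T)=o(\Delta^{-2}).$$
So the expected fraction of optimal pulls is $1-o(1)$, and the expected number of auxiliary pulls is $o(\Delta^{-2})$.

Replace the mean of every auxiliary arm by $-1/2$. The new environment is simulable. The relative entropy of a sign with mean $-1/2\pm\Delta$ with respect to one with mean $-1/2$ is at most their $\chi^2$-divergence, which is $4\Delta^2/3$. By the chain rule, the relative entropy of the original transcript with respect to the new one is $o(1)$. By Pinsker's inequality, the expected fraction of optimal pulls is still $1-o(1)$. This contradicts the claim.

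*Part 2.* If auxiliary arms are never pulled, the same replacement does not change the transcript. By the claim, the regret averaged over $s$ is at least $2\Delta(1/2-o(1))T=(1/8-o(1))T$.

*Part 3.* Without the rank condition, delete the auxiliary arms from the output layer. The network is still stable and the environment is simulable, so the claim applies.

Without the stability condition, replace the auxiliary means by
$$-\tfrac12+2^{l-d}\Delta\chi_l,$$
and let $s$ be supported on the first $\lfloor d/2\rfloor$ coordinates. The recursion for $b_l$ gains a factor of $2$, so the coefficients stay bounded and the rank condition still holds.

For $l>d/2$ we have $\chi_l=\chi_d$. Replacing the means of the arms $l\le d/2$ by $-1/2$ changes the law of the transcript by at most $T2^{-d/2}=o(1)$ in total variation. The resulting environment is simulable. Apply the claim using LPN in dimension $\lfloor d/2\rfloor$, padding each context with uniform signs. This gives regret at least $(1/8-o(1))T$. ∎
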